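# Learning from Busy Signals: Optimal Admission Control for Erlang–B Systems with Hidden Occupancy

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal admission rule for an Erlang–B system uses one bit per arrival: whether all servers are busy. Existing policies for learning this rule observe the full occupancy. We determine the cost of learning from the bit alone when the arrival and service rates are unknown. We prove a logarithmic regret lower bound in the reject-optimal regime, and give an anytime policy that attains its exact constant and has bounded regret in the accept-optimal regime. The constant is governed by Erlang's improvement function $F$, the load carried by the last server. If $R$ is the reward per job, the constant is at least $R/F$, and it is of this order uniformly in the number of servers and the arrival rate. In heavily overstaffed systems it is asymptotic to $R/F$. Consequently, hiding the occupancy of a large system costs a bounded factor exactly when its spare capacity is at most of square-root order.

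## 1 INTRODUCTION

Loss systems model telephone trunks, cloud quotas and other pools of reusable resources. A dispatcher that sends work to such a pool often cannot see how much of it is in use, and learns only whether a request can be served. We study learning-based admission control from this feedback in the $M/M/k/k$, or Erlang–B, system.

Jobs arrive at rate $\lambda$ to $k$ servers of rate $\mu$. An admitted job earns $R$ and costs $c$ per unit of service time. Put $\mu^*:=c/R$. The optimal policy $\pi^*$ admits whenever possible if $\mu\ge\mu^*$ and rejects everything otherwise. Adler et al. [2022] introduced the problem of learning $\pi^*$ from the occupancies seen at arrivals. Singh et al. [2026] showed that the optimal regret over $n$ arrivals is $(C^*+o(1))\log n$ when $\mu<\mu^*$.

Their constant $C^*$ does not depend on $k$, because every admitted job supplies the same expected information regardless of what else is in service. This relies on observing the occupancy, although $\pi^*$ itself only needs to know whether the system is full. *What does learning cost if the dispatcher sees only this busy signal?*

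The state is now hidden, and the information in a job depends on the other admissions. The answer involves a classical quantity from capacity planning. Let $\rho:=\lambda/\mu$, and let $B(k,\rho):=\frac{\rho^k/k!}{\sum_{i=0}^k\rho^i/i!}$ be the blocking probability. Erlang's *improvement function* is

$$F:=\rho\,\big(B(k-1,\rho)-B(k,\rho)\big).$$

We show that the largest attainable information per admission is of order $F$.

**Contributions:** Section 2 proves the lower bound $(C^{\rm busy}-o(1))\log n$ (Theorem 2.2). It also states our main result, Theorem 2.3, which gives

$$\frac RF\;\le\;C^{\rm busy}\;\le\;\frac{x-1}{\kappa(x)}\cdot\frac RF,\qquad x:=\frac{\mu^*}{\mu},\tag{1}$$

for all $k$ and $\lambda$, with an explicit function $\kappa$. The theorem also gives exact asymptotics for overloaded and heavily overstaffed systems. Section 3 constructs one anytime policy that attains $C^{\rm busy}$ on every reject-optimal instance and has bounded regret on every other instance. Section 4 proves Theorem 2.3.

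The loss from hiding the occupancy can be large. For $k=20$, $\rho=5$ and $x=2$, we have $C^*\approx3.3R$ but $C^{\rm busy}>2.5\times10^5R$.

**Related Work:** Singh et al. [2026] is the closest work. We adopt its mixture test and the Bernoulli inequality behind that test's validity. The two feedback models coincide for $k=1$. Other regret analyses of admission control observe the queue length [Cohen et al., 2024, Weber et al., 2024] or the total population of a network [Anselmi et al., 2023].

Lin and Ross [2003] study a gatekeeper who is told only about blocked admissions, with known rates and a blocking penalty. Ross and Shanthikumar [2005] estimate the capacity and competing traffic of a partially observed loss system. Neither work considers regret, and we know of no earlier regret bound for busy-signal feedback with $k\ge2$.

Expressing a regret constant as an optimal experimental design follows Chernoff [1959], Lai and Robbins [1985] and Graves and Lai [1997]. Our main task is to evaluate this design problem for a hidden queue. The function $F$ underlies Moe's principle [Jensen, 1950] and the implied costs of Kelly [1988]. Likelihood-ratio comparisons of filters are standard in partially observed control [Lovejoy, 1987].

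### 1.1 PROBLEM FORMULATION

We use the following notation.

1. Arrivals are indexed by $t\ge0$. The inter-arrival times $T_t\sim\mathrm{Exp}(\lambda)$ and the $\mathrm{Exp}(\mu)$ service times are all independent.
2. $N_t$ is the occupancy just before arrival $t$, with $N_0=0$. The dispatcher observes $T_t$ and $O_t:=\mathbf 1\{N_t=k\}$. An arrival with $O_t=1$ is a *busy signal*.
3. $A_t\in\{0,1\}$ indicates admission, which requires $O_t=0$. A policy may randomize using past observations and actions. It knows $k,R,c$, but neither $\lambda$ nor $\mu$.
4. $\Delta(\mu):=|R-c/\mu|$, which equals $R(x-1)$ when $\mu<\mu^*$.
5. $d(p\|q)$ is the Bernoulli KL divergence, and $\psi(y):=y-1-\log y$.
6. The constant of Singh et al. [2026] is $C^*=\Delta(\mu)/J^{\rm occ}$, where $J^{\rm occ}:=(1+\rho)\,\mathbb E\,d(e^{-\mu T_1}\|e^{-\mu^*T_1})$.

**Definition 1.1** (Expected regret). *Following Adler et al. [2022], we measure the expected loss of reward:*

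$$\mathrm{Reg}(n,\pi;\mu):=\Delta(\mu)\,\Big|\mathbb E\sum_{t<n}(A_t^{\pi^*}-A_t^\pi)\Big|.$$

We couple two systems by giving them the same arrivals and the same rate-$\mu$ Poisson clocks $1,\dots,k$. Clock $i$ removes a job from each system whose occupancy is at least $i$. The always-admit system then has at least as many jobs and at least as many departures as the other. Hence, for $\mu\ge\mu^*$,

$$0\le\sum_{t<n}(A_t^{\pi^*}-A^\pi_t)\le\sum_{t<n}\mathbf 1\{O^\pi_t=0,\ A^\pi_t=0\}.\tag{2}$$

Under this coupling, the absolute value in Definition 1.1 can equally be placed inside the expectation.

**Definition 1.2** (Cycles and designs). *A* cycle *runs from one busy signal to the next. Its* record *consists of its inter-arrival times, signals and actions. A* design *$u$ of depth $h<\infty$ is an admission rule for one cycle that admits whenever possible after the first $h$ arrivals. The* greedy *design $g$ always admits.*

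The hidden state regenerates at each busy signal. Let $M$ be the number of admissions in a cycle and $\tau$ its duration. The cycle involves $k$ *old* jobs and $M$ *new* jobs. The *age* $a_j$ of job $j$ is the time from its admission to the end of the cycle, whether or not it has left; old jobs have age $\tau$. The set $\mathcal S$ of *survivors* consists of the $k$ jobs in service at the end. Put $V:=\sum_{j\in\mathcal S}a_j$, and let $V_{\min}$ be the sum of the $k$ smallest ages.

If all arrivals are admitted when possible, any $k+1$ arrivals without an intervening departure include a busy signal. The number of arrivals until the next busy signal therefore has a geometric tail from every state. Let $c_0$ bound its mean. Then $m_u:=\mathbb E^u_\mu M$ satisfies

$$\frac{k}{k+\rho}\le m_u\le h+c_0.\tag{3}$$

The lower bound is the probability that the first arrival of the cycle finds a free server.

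Let $K_u(\mu,\nu)$ be the KL divergence between the laws of the record at service rates $\mu$ and $\nu$. For $\mu<\mu^*$, define the efficiency of a design, the best efficiency, and the complexity parameter:

$$e_u(\lambda,\mu):=\frac{K_u(\mu,\mu^*)}{m_u},\qquad J:=\sup_u e_u,\qquad C^{\rm busy}:=\frac{\Delta(\mu)}{J}.$$

## 2 REGRET LOWER BOUND FOR REJECT-OPTIMAL REGIME

**Definition 2.1** (Uniformly efficient policy). *A policy is uniformly efficient if its regret is $o(n^a)$ for every $a>0$ on every instance.*

**Theorem 2.2** (Instance-dependent lower bound). *If $\pi$ is uniformly efficient and $\mu<\mu^*$, then*

$$\liminf_{n\to\infty}\frac{\mathrm{Reg}(n,\pi;\mu)}{\log n}\ge C^{\rm busy}.$$

**Theorem 2.3** (Information in a busy signal). *Let $x=\mu^*/\mu>1$ and $\kappa(x):=\psi(1/x)^2/(2\log x)$.*

*(a) For all $k$ and $\lambda$,*

$$\kappa(x)F\le e_g\le J\le\min\{(x-1)F,\ J^{\rm occ}\}.$$

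*(b) If $x$ is fixed and $F\to1$, then $e_g$, $J$ and $J^{\rm occ}$ all tend to $\psi(x)$.*

*(c) If $x$ is fixed, $k\to\infty$ and $\rho/k\to0$, then $e_g\sim J\sim(x-1)F$.*

Part (a) gives (1). With $x$ fixed, the theorem describes three regimes.

1. **Low-Arrival Rate Regime ($\lambda\to0$, $k$ fixed):** Here $F\sim\rho^k/(k-1)!$. Thus $C^{\rm busy}=\Theta(\lambda^{-k})$, whereas $C^*=\Theta(\lambda^{-1})$.

2. **Overstaffed Regime ($k\to\infty$, $\rho/k\to0$):** Part (c) gives
$$C^{\rm busy}\sim \frac RF\sim R\,\frac{(k-1)!\,e^\rho}{\rho^k}.$$
The leading term does not depend on $c$. A higher cost makes each admission more expensive and the test easier, and the two effects cancel.

3. **Many-Server Regime ($\rho\to\infty$, $k=\rho+\beta\sqrt\rho$):** By Fact A.6, $F\to1$ if $\beta\to-\infty$ and $F\to0$ if $\beta\to\infty$. Also, $F$ stays away from zero if $\beta$ is bounded above. Since $C^*\to\Delta(\mu)/\psi(x)$, the ratio $C^{\rm busy}/C^*$ is bounded if and only if $\beta$ is bounded above. It tends to $1$ when $\beta\to-\infty$.

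**Proof Strategy:** For Theorem 2.2, a change of measure shows that the policy must collect divergence $(1-o(1))\log n$. We split this divergence into cycles and compare each cycle with the best design.

*Proof of Theorem 2.2.* Fix $\nu>\mu^*$. Put $p:=k\nu/(\lambda+k\nu)$ and $\mathcal E:=\{\sum_{t<n}A_t\le pn/4\}$. Uniform efficiency and Markov's inequality give $\mathbb P_\mu(\mathcal E^c)\le n^{-1+o(1)}$.

At rate $\nu$, the policy $\pi^*$ admits each arrival with conditional probability at least $p$. It therefore admits at least $pn/2$ jobs, except with exponentially small probability. By (2) and Markov's inequality, $\mathbb P_\nu(\mathcal E)\le n^{-1+o(1)}$. By Fact A.1, the divergence between the laws of the history is at least $(1-o(1))\log n$.

Continue the history greedily until the next busy signal. The expected total number of admissions is then at most $y:=\mathbb E_\mu\sum_{t<n}A_t+c_0$. The extended history consists of an initial segment, ending at the first busy signal, followed by cycles. Conditionally on the past, each cycle is run under a design.

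In the initial segment, $V$ is at most $k$ times the largest service time of an admitted job. The squares of these service times have expected sum at most $2y/\mu^2$, so $\mathbb E_\mu V\le k\sqrt{2y}/\mu$. Put $J(\nu):=\sup_uK_u(\mu,\nu)/m_u$. Lemma 2.5 and the chain rule give

$$(1-o(1))\log n\le k(\nu/\mu-1)\sqrt{2y}+J(\nu)\,y.$$

Hence $\liminf y/\log n\ge1/J(\nu)$.

By Lemma 2.4(iii), $K_u(\mu,\nu)+m_u\log(\nu/\mu)$ is concave in $\nu$, and it vanishes at $\nu=\mu$. Therefore

$$J(\nu)\le(J+\log x)\frac{\nu-\mu}{\mu^*-\mu}-\log\frac\nu\mu .$$

The right side tends to $J$ as $\nu\downarrow\mu^*$. Since $\mathrm{Reg}(n,\pi;\mu)=\Delta(\mu)(y-c_0)$, the theorem follows. □

### SUPPORTING TECHNICAL LEMMAS

Let $L(\nu)$ be the probability of a cycle's signals at service rate $\nu$, with its arrival times and actions held fixed. Arrival and policy factors cancel in likelihood ratios, so $K_u(\mu,\nu)=\mathbb E_\mu^u\log(L(\mu)/L(\nu))$.

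**Lemma 2.4** (Shape of the likelihood). *For every record:*

*(i) $L(\nu)\ge(\nu/\mu)^ML(\mu)$ for $\nu\le\mu$;*

*(ii) $(\nu-\mu)V_{\min}-M\log(\nu/\mu)\le\log\frac{L(\mu)}{L(\nu)}\le(\nu-\mu)k\tau$ for $\nu\ge\mu$;*

*(iii) $\log L(\nu)-M\log\nu$ is convex in $\nu$.*

**Lemma 2.5** (Survivor bound). *For $\nu>\mu$, we have $K_u(\mu,\nu)\le(\nu-\mu)\mathbb E^u_\mu V$. The same bound holds for the segment from the empty state to the first busy signal.*

Both lemmas are proved in Appendix B.

## 3 ANYTIME ACHIEVABILITY

The policy tests $\mu\ge\mu^*$ using designated *test cycles*. If $L_l$ is the likelihood of the $l$th test cycle, define

$$W_0:=1,\qquad W_i:=\frac1{\mu^*}\int_0^{\mu^*}\prod_{l\le i}\frac{L_l(\nu)}{L_l(\mu^*)}\,d\nu .$$

It chooses designs from a simple estimate. Whatever the design, the pair $(T,O)$ at the first arrival of a cycle has mean

$$\chi(\lambda,\mu):=\Big(\frac1\lambda,\ \frac{\lambda}{\lambda+k\mu}\Big).$$

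For $i\ge2$, average these pairs over the first $i-1$ test cycles and round to the lattice $i^{-1}\mathbb Z^2$, obtaining $\hat\chi_i$. Put

$$\Theta_i:=\{(\lambda',\mu'):\mu'<\mu^*,\ |\chi(\lambda',\mu')-\hat\chi_i|\le i^{-1/4}\}.$$

Among designs of depth at most $i^{1/4}$, let $\hat u_i$ maximize $\inf_{\Theta_i}e_u$ to within $1/i$. Take $\hat u_i=g$ if $\Theta_i$ is empty. There are only countably many such choices to make, so the selection is measurable.

**Definition 3.1** (Horizon-free policy $\pi^{\rm busy}$). *Arrival $t$ belongs to epoch $j:=1+\lfloor\sqrt{\log(t+1)}\rfloor$ and has threshold $b(t):=j(j+1)$. Let $W$ be the statistic computed from the completed test cycles.*

1. *Outside test cycles, reject if $W\ge e^{b(t)}$, and otherwise admit when possible.*
2. *At a busy signal, first update $W$ if a test cycle has just ended. Then open a new test cycle if $W<e^{b(t)}$.*
3. *In test cycle $i$, use $\hat u_i$ if $W_{i-1}>i^3$, and otherwise use $g$.*

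### 3.1 CASE 1: OPTIMAL DECISION IS TO ACCEPT

**Theorem 3.2.** *For $\mu\ge\mu^*$ and all $n$, $\mathrm{Reg}(n,\pi^{\rm busy};\mu)\le\Delta(\mu)$.*

**Proof Strategy:** The test is valid if faster service makes the next busy signal less likely *after every record*. Because of the conditioning, this does not follow from the coupling in Section 1.1. The next lemma, proved in Appendix C.1, gives a quantitative version that we use again in Section 4.

**Lemma 3.3** (Comparison of filters). *Condition on the record preceding an arrival in a cycle, including that arrival's time. Let $N$ be the occupancy it finds, and let $q_\nu$ be the conditional probability of $N=k$ at service rate $\nu$. For any $0<\mu<\nu$, either both probabilities vanish or*

$$\frac{q_\mu}{q_\nu}\ge\mathbb E_\mu\big[(\nu/\mu)^{k-N}\,\big|\,\text{record}\big]\ge1 .$$

*Proof of Theorem 3.2.* For $\nu<\mu^*\le\mu$, Lemma 3.3 gives $q_\nu\ge q_{\mu^*}\ge q_\mu$. If these vanish, the arrival contributes a factor $1$ to $L(\nu)/L(\mu^*)$. Otherwise its factor has conditional mean

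$$1-\frac{(q_\nu-q_{\mu^*})(q_{\mu^*}-q_\mu)}{q_{\mu^*}(1-q_{\mu^*})}\le1 .$$

By optional stopping and Tonelli's theorem, $(W_i)$ is a nonnegative supermartingale.

Epoch $j$ has at most $e^{j^2}$ arrivals. By Ville's inequality, rule 1 rejects at most $\sum_{j\ge1}e^{j^2-j(j+1)}<0.6$ admissible jobs in expectation. The designs in rule 3 reject at most $\sum_{i\ge2}i^{1/4}i^{-3}<0.3$. Now apply (2). □

### 3.2 CASE 2: OPTIMAL DECISION IS TO REJECT

**Theorem 3.4.** *For $\mu<\mu^*$, $\mathrm{Reg}(n,\pi^{\rm busy};\mu)=(C^{\rm busy}+o(1))\log n$.*

The main step is the following lemma, proved in Appendix C.2.

**Lemma 3.5.** *Let $G_i$ count the admissions in the first $i$ test cycles, and let $\sigma_b:=\inf\{i:W_i\ge e^b\}$. If $\mu<\mu^*$, then $\mathbb E\,G_{\sigma_b}\le(1+o(1))\,b/J$ as $b\to\infty$.*

*Proof of Theorem 3.4.* No test cycle beyond $\sigma_{b(n)}$ opens by arrival $n$, and $b(n)\sim\log n$. Admissions outside test cycles occur in greedy runs that start at the beginning of an epoch and end at the next busy signal. Their expected number is $O(c_0\sqrt{\log n})$. Lemma 3.5 now gives the upper bound. Together with Theorem 3.2, this makes the policy uniformly efficient, so Theorem 2.2 gives equality. □

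**Remark 3.6.** We do not claim that $\hat u_i$ is efficiently computable. Using $g$ in every test cycle gives an explicit policy for which the same proofs yield Theorem 3.2 and the upper-bound constant $\Delta(\mu)/e_g$. This constant satisfies (1) and is asymptotically optimal in both limits of Theorem 2.3. That policy only needs to see whether its attempted admissions succeed.

## 4 EVALUATING THE COMPLEXITY PARAMETER

**Proof Strategy:** A busy signal certifies that $k$ jobs are still present. Lemma 2.5 bounds the information by the service time certified in this way. We show that the certified time per admission is at most $F/\mu$, with equality for the greedy design. Lemma 3.3 then shows that a fixed share of this information remains when the identities of the survivors are hidden.

**Lemma 4.1** (Certified time).

*(i) For every design, $\mu\,\mathbb E^u_\mu V\le Fm_u$.*

*(ii) Under $g$, the expected number of new survivors is $Fm_g$. In particular, $Fm_g\le k$.*

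*(iii) Under $g$, if $\phi\ge0$ is concave and $\phi(0)=0$, then*

$$\mathbb E\sum_{j\in\mathcal S}\phi(\mu a_j)\ge Fm_g\int_0^\infty\phi(y)e^{-y}\,dy .$$

*The inequality is reversed if $\phi$ is instead convex.*

**Lemma 4.2** (Rare busy signals). *If $x$ is fixed, $k\to\infty$ and $\rho/k\to0$, then $K_g(\mu,\mu^*)\ge(1-o(1))(x-1)k$.*

These lemmas are proved in Appendix D.

*Proof of Theorem 2.3.*

**Step 1: Upper bounds.** Lemmas 2.5 and 4.1(i) give $J\le(x-1)F$.

Revealing every $N_t$ increases the divergence of a cycle to

$$\mathbb E\,d(e^{-\mu T_1}\|e^{-\mu^*T_1})\cdot\mathbb E\sum_t(N_t+A_t),$$

where the sum runs over the inter-arrival intervals of the cycle. Each job present at the start of an interval leaves during it with probability $1/(1+\rho)$. A cycle has exactly $M$ departures, so this divergence equals $J^{\rm occ}m_u$.

Revealing the whole occupancy path $X$ gives the log-likelihood ratio $(\mu^*-\mu)\int X-M\log x$. Its mean is $\psi(x)m_u$, because $\mu\,\mathbb E\int X=m_u$. Thus

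$$J\le J^{\rm occ}\le\psi(x).\tag{4}$$

**Step 2: Reduction to the closing arrival.** From now on, use the greedy design. Write $q=q_\mu$ and $q'=q_{\mu^*}$, both of which lie in $(0,1)$. Define $z$ by $q/q'=q+(1-q)z$. Lemma 3.3 gives $z\ge x$. With $w(y):=q(1-q)/(q+(1-q)y)$, direct integration yields

$$q\log\frac q{q'}=\int_1^zw(y)\,dy,\qquad d(q\|q')=\int_1^z\Big(1-\frac1y\Big)w(y)\,dy .$$

Both $yw(y)$ and $1-1/y$ are increasing. Hence the $w$-weighted average of $1-1/y$ on $[1,z]$ is at least its $1/y$-weighted average on $[1,x]$, which is $\psi(1/x)/\log x$.

Sum over the arrivals of the cycle. Each closes the cycle with conditional probability $q$, so the chain rule gives

$$K_g(\mu,\mu^*)\ge\frac{\psi(1/x)}{\log x}\;\mathbb E\Big[\log\frac q{q'}\text{ at the closing arrival}\Big].\tag{5}$$

**Step 3: Removing the conditioning.** Fix the arrival times. The event that all earlier arrivals found a free server is decreasing in the independent service times, and so is $x^{k-N}$. Put $s_j:=e^{-\mu a_j}$ and $f(s):=-\log(1-(1-1/x)s)$. At the closing arrival, Lemma 3.3 and Harris's inequality give

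$$\log\frac q{q'}\ge k\log x-\sum_jf(s_j),\tag{6}$$

where the sum is over all $k+M$ jobs.

**Step 4: Passing to the survivors.** Fix a job $j$ of the cycle, and condition on all arrival times and all other service times. Let $\bar s_j$ be the value that $s_j$ would take if $j$ never left. Keeping $j$ can only bring the first busy signal forward, so $s_j\le\bar s_j$. Job $j$ survives with conditional probability $\bar s_j$, and in that case $s_j=\bar s_j$. Since $f$ is increasing,

$$\mathbb E\sum_jf(s_j)\le\mathbb E\sum_jf(\bar s_j)=\mathbb E\sum_{j\in\mathcal S}\frac{f(s_j)}{s_j}.$$

The function $f(s)/s$ has a power series with nonnegative coefficients, so it is convex. It equals $1-1/x$ at $0$ and $\log x$ at $1$. Hence $\log x-f(s)/s\ge\psi(1/x)(1-s)$. As $|\mathcal S|=k$, the mean of the right side of (6) is at least

$$\psi(1/x)\,\mathbb E\sum_{j\in\mathcal S}(1-e^{-\mu a_j})\ge\tfrac12\psi(1/x)Fm_g,$$

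by Lemma 4.1(iii). Substituting in (5) gives $e_g\ge\kappa(x)F$ and proves (a).

**Step 5: The limit $F\to1$.** Let $\mathcal K$ consist of the $k$ jobs of smallest age, with ties among old jobs broken in favor of survivors. There are at least $k-M$ old survivors, so $\mathcal K\setminus\mathcal S$ contains only new jobs. Lemma 4.1(ii) gives

$$\mathbb E|\mathcal S\setminus\mathcal K|=\mathbb E|\mathcal K\setminus\mathcal S|\le(1-F)m_g.$$

For every $y>0$,

$$\mu(V-V_{\min})\le y\,|\mathcal S\setminus\mathcal K|+\sum_{j\in\mathcal S}(\mu a_j-y)^+ .$$

By Lemma 4.1(iii), the last sum has mean at most $Fe^{-y}m_g$, and $\mu\,\mathbb EV=Fm_g$. Take $e^{-y}=1-F$ and apply Lemma 2.4(ii):

$$e_g\ge(x-1)\big[F^2+(1-F)\log(1-F)\big]-\log x .$$

The right side tends to $\psi(x)$ as $F\to1$. With (4), this proves (b).

**Step 6: The overstaffed limit.** Lemma 4.2 and $Fm_g\le k$ give $e_g\ge(1-o(1))(x-1)F$. With Step 1, this proves (c). □

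## 5 CONCLUSION AND FUTURE WORK

With busy-signal feedback, the optimal regret remains logarithmic in the reject-optimal regime and bounded in the accept-optimal regime. The logarithmic constant is of the order of $R$ divided by the load on the last server, so spare capacity makes learning expensive.

Two questions remain open. We do not know whether the greedy design attains $J$ exactly for finite $k\ge2$. We also have not evaluated the limit of $J$ under square-root staffing, where our bounds differ by a factor depending on $\mu^*/\mu$.

## A STANDARD RESULTS (PROOF OMITTED)

**Fact A.1** [Lattimore and Szepesvári, 2020, Chapter 14]. For every event $\mathcal E$, the Bretagnolle–Huber inequality gives $P(\mathcal E^c)+Q(\mathcal E)\ge\frac12e^{-D_{\rm KL}(P\|Q)}$. Data processing gives $D_{\rm KL}(P\|Q)\ge P(\mathcal E)\log(1/Q(\mathcal E))-\log2$.

**Fact A.2** [Ville, 1939]. A nonnegative supermartingale started at $1$ ever reaches $y$ with probability at most $1/y$.

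**Fact A.3** [Harris, 1960]. Two bounded, coordinatewise decreasing functions of independent real random variables have nonnegative covariance.

**Fact A.4** [Karlin, 1968]. Let $r,\tilde r$ be positive on a finite interval of nonnegative integers, with $\tilde r/r$ nonincreasing. Then $\sum_i\binom ij\tilde r(i)\big/\sum_i\binom ijr(i)$ is nonincreasing in $j$ wherever it is defined.

**Fact A.5** (Mecke formula [Last and Penrose, 2017, Chapter 4]). Let $\Pi$ be a Poisson process with intensity $\Lambda$, and let $\Psi\ge0$. Summing over ordered $l$-tuples $\mathbf y$ of distinct points, $\mathbb E\sum_{\mathbf y}\Psi(\mathbf y,\Pi\setminus\mathbf y)=\int\mathbb E\,\Psi(\mathbf y,\Pi)\,\Lambda^l(d\mathbf y)$.

**Fact A.6** [Messerli, 1972, Jagerman, 1974]. Write $B=B(k,\rho)$. The function $F=B\,(k-\rho+\rho B)/(1-B)$ is nonincreasing in $k$. If $\rho\to\infty$ and $(k-\rho)/\sqrt\rho\to\beta\in\mathbb R$, then $\sqrt\rho\,B\to\zeta:=\varphi(\beta)/\Phi(\beta)$, the ratio of the standard normal density to its distribution function. Hence $F\to\zeta(\beta+\zeta)\in(0,1)$. This limit tends to $1$ as $\beta\to-\infty$ and to $0$ as $\beta\to\infty$.

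## B PROOFS OF RESULTS USED IN SECTION 2

### B.1 PROOF OF LEMMA 2.4

Every occupancy path $X$ consistent with the record has exactly $M$ departures. Its density at rate $\nu$ is $\nu^M\exp(-\nu\int_0^\tau X)$ times a factor that does not depend on $\nu$. Moreover, $V_{\min}\le\int_0^\tau X\le k\tau$. Therefore

$$L(\nu)=\nu^M\int e^{-\nu\omega}\,\gamma(d\omega)$$

for a finite measure $\gamma$ on $[V_{\min},k\tau]$ that does not depend on $\nu$. Parts (i) and (ii) follow by comparing integrands. Part (iii) is the log-convexity of a Laplace transform. □

### B.2 PROOF OF LEMMA 2.5

Add $\mathcal S$ to the record, which can only increase the divergence. Hold the arrival times and actions fixed. A given enlarged record occurs exactly when two independent events occur.

The first is that the jobs in $\mathcal S$ remain until the end. It has probability $e^{-\nu V}$.

The second is that the other jobs leave before the end, and early enough that every intermediate arrival finds a free server. Here each job of $\mathcal S$ is counted as present from its admission onward. This event is decreasing in the other jobs' service times, so its probability is nondecreasing in $\nu$.

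The log-likelihood ratio of $\mu$ against $\nu$ is thus at most $(\nu-\mu)V$. Take expectations. The argument does not use the initial occupancy. □

## C PROOFS OF RESULTS USED IN SECTION 3

### C.1 PROOF OF LEMMA 3.3

Let $p_\nu$ be the conditional law of the current occupancy, and put $r_\nu(j):=\nu^jp_\nu(j)$. The support is an integer interval that does not depend on $\nu$. We claim that $r_\nu/r_\mu$ is always nonincreasing on it.

The claim is trivial at the opening busy signal. It is preserved by conditioning on a free server, which deletes state $k$, and by an admission, which shifts the states. An inter-arrival time $T$ replaces $r_\nu(j)$ by

$$\Big(\frac{\nu}{e^{\nu T}-1}\Big)^{j}\sum_i\binom ij\Big(\frac{1-e^{-\nu T}}{\nu}\Big)^ir_\nu(i).$$

Both expressions in parentheses decrease in $\nu$. So the two geometric weightings preserve the claim, and Fact A.4 shows that the summation does too.

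If $k$ is in the support, the claim gives $p_\nu(j)\ge(q_\nu/q_\mu)(\nu/\mu)^{k-j}p_\mu(j)$ for all $j$. Sum over $j$. □

### C.2 PROOF OF LEMMA 3.5

Constants may depend on the instance and on a fixed $\delta\in(0,J/2)$. Let $u_i$ be the design used in test cycle $i$. Put $\xi_i:=\log(L_i(\mu)/L_i(\mu^*))$ and $Z_i:=\sum_{l\le i}\xi_l$. Restricting the mixture to $\nu\le\mu$ and using Lemma 2.4(i) gives

$$W_i\ge\frac{e^{Z_i}}{x(G_i+1)}.\tag{7}$$

**Step 1: The estimated design is almost always used.** The Hellinger affinity between the two cycle laws is at most the affinity $\eta<1$ between the laws of their first signals. This $\eta$ does not depend on the design, so $\mathbb Ee^{-Z_i/2}\le\eta^i$. By (3) and (7),

$$\mathbb P(W_{i-1}\le i^3)\le\mathbb P(G_{i-1}>i^4)+\sqrt{xi^3(i^4+1)}\,\eta^{i-1}=O(i^{-11/4}).$$

**Step 2: The estimated design is nearly optimal.** For a fixed design, the law of the record is continuous in total variation in the rates, by Scheffé's lemma. Hence its divergence is lower semicontinuous. Also, $m_u$ is continuous, because $M$ has locally uniform geometric tails. So some design has efficiency above $J-\delta$ on a neighborhood of $(\lambda,\mu)$.

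The map $\chi$ has a continuous inverse. For large $i$, the event $(\lambda,\mu)\in\Theta_i$ therefore places $\Theta_i$ inside that neighborhood, and so implies $e_{\hat u_i}(\lambda,\mu)\ge J-2\delta$. The pairs averaged in $\hat\chi_i$ are i.i.d. with exponential moments, so this event fails with probability $e^{-\Omega(\sqrt i)}$. With Step 1 and (3), we obtain

$$\sum_i\mathbb E\big[m_{u_i}\mathbf 1\{e_{u_i}<J-2\delta\}\big]<\infty .$$

For $\sigma:=\min(\sigma_b,i_0)$, optional stopping now gives, uniformly in $b$ and $i_0$,

$$(J-2\delta)\,\mathbb EG_\sigma\le\mathbb EZ_\sigma+O(1).\tag{8}$$

**Step 3: Overshoot.** Since $W_{\sigma-1}<e^b$, inequality (7) gives

$$Z_\sigma\le b+\log\big(x(G_\sigma+1)\big)+\sqrt\sigma+\sum_i\xi_i\mathbf 1\{\xi_i>\sqrt i\}.$$

Test cycle $i$ consists of at most $i^{1/4}$ arrivals followed by a greedy run, so its duration has eighth moment $O(i^2)$. By Lemma 2.4(ii), the last sum has mean $O(\sum_ii^{2-7/2})=O(1)$. By (3), $\mathbb E\sigma\le(1+\rho/k)\,\mathbb EG_\sigma$.

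Writing $y:=\mathbb EG_\sigma$, we conclude from (8) and Jensen's inequality that

$$(J-2\delta)\,y\le b+O(1+\sqrt y).$$

Let $i_0\to\infty$, then $b\to\infty$, and finally $\delta\downarrow0$. □

## D PROOFS OF RESULTS USED IN SECTION 4

### D.1 PROOF OF LEMMA 4.1

The *certified time* $v$ of a job is the time from its admission to the last busy signal during its service. Set $v=0$ if there is no such signal. Busy signals cut this time into pieces, and these pieces are the job's ages in the cycles it survives.

**Step 1: The law of $v$ under greedy admission.** In steady state, an admitted job finds a Poisson$(\rho)$ occupancy conditioned to be less than $k$. This is the stationary law of an Erlang system with $k-1$ servers. While the job remains, the busy signals are the blocking epochs $\Xi$ of that smaller system. The point process $\Xi$ is stationary and independent of the job's service time $S$.

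Let $Y$ be the time to the first point of $\Xi$, so that $\mathbb P(v>0)=\mathbb Ee^{-\mu Y}$. To evaluate this, consider a $k$-server system that uses server $k$ only when the others are busy. Server $k$ is busy exactly when its rate-$\mu$ service clock has not rung since the last overflow from the others. By stationarity, the time since that overflow has the law of $Y$. So $\mathbb Ee^{-\mu Y}$ is the load carried by server $k$, namely

$$\rho(1-B(k,\rho))-\rho(1-B(k-1,\rho))=F.$$

Stationarity and memorylessness now give

$$\mathbb P(v>t)=\mathbb P\big(\Xi\cap(t,S)\ne\emptyset\big)=Fe^{-\mu t},\qquad t\ge0.\tag{9}$$

A job is a new survivor exactly when $v>0$, so renewal–reward gives (ii). Likewise, $\mathbb E\sum_{j\in\mathcal S}\phi(\mu a_j)/m_g$ is the steady-state mean of the sum of $\phi(\mu\,\cdot)$ over one job's pieces. This sum is at least $\phi(\mu v)$ for concave $\phi$ and at most $\phi(\mu v)$ for convex $\phi$. Thus (9) gives (iii).

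**Step 2: Arbitrary designs.** Repeat the design $u$ forever. Let $I_j$ be the occupancy found by the $j$th admitted job, and let $v_j$ be its certified time. Let $\bar v(i)$ be the mean certified time of a job that finds $i$ others and is followed by greedy admission.

Apply the coupling of Section 1.1 to the other $k-1$ servers. It shows that $\bar v$ is nondecreasing and that $\mathbb Ev_j\le\mathbb E\,\bar v(I_j)$.

Under greedy admission, $(I_j)$ is an ergodic Markov chain with some kernel $P$. This kernel is stochastically monotone. Indeed, for $i\le k-2$, $P(i,\cdot)$ is the law of $\mathrm{Bin}(i+1,e^{-\mu T_1})$. For $k\ge2$, waiting for the first departure shows that $P(k-1,\cdot)=P(k-2,\cdot)$.

Under $u$, the next admission can only be delayed, and the occupancy only falls in the meantime. So the conditional law of $I_{j+1}$ is dominated by $P(I_j,\cdot)$. By induction, $I_j$ is dominated by $P^{j-1}(k-1,\cdot)$. With (9), this gives $\limsup_j\mathbb Ev_j\le F/\mu$.

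Finally, every survivor's age is a piece of some $v_j$, apart from the finite contribution of the $k$ initial jobs. The strong law over cycles gives

$$\liminf_{l\to\infty}\frac1l\sum_{j\le l}v_j\ge\frac{\mathbb E^u_\mu V}{m_u}\quad\text{almost surely}.$$

Fatou's lemma proves (i). □

### D.2 PROOF OF LEMMA 4.2

Choose time units with $\mu=1$, so that $\lambda=\rho$ and $\mu^*=x$. Fix $\delta\in(0,1/3)$, and put $y:=\log(1/\delta)$ and $t_1:=k/(\rho B(k,\rho))$. Let $H$ be the sum of $\min(a_j,y)$ over the $k$ smallest ages. The event

$$\mathcal E:=\{2k\le\tau\le t_1,\ H\ge(1-3\delta)k\}$$

is determined by the record. We show that it is exponentially unlikely at rate $x$ and has probability tending to one at rate $1$.

**Step 1: A first-moment bound.** Give every arrival a service time. A *configuration* is an arrival in $(0,t_1]$ together with $k$ earlier arrivals whose service times extend past it. If $\tau\le t_1$ and no old job survives, the closing arrival and $\mathcal S$ form a configuration.

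By Fact A.5, the expected number of configurations at rate $\nu$ whose ages lie in a symmetric set $\Gamma\subset\mathbb R_+^k$ is at most

$$\rho t_1\frac{\rho^k}{k!}\int_\Gamma e^{-\nu\sum a_j}\,da\le ke^\rho\int_\Gamma e^{-\nu\sum a_j}\,da.\tag{10}$$

Imposing a further condition on the remaining arrivals, of Poisson probability at most $p$, multiplies this bound by $p$.

**Step 2: Rate $x$.** Some old job lasts until time $2k$ with probability at most $ke^{-2xk}$. Since $V\ge H$, inequality (10) gives

$$\mathbb P_x(\mathcal E)\le ke^{-2xk}+ke^\rho e^{-(x-1)(1-3\delta)k}.\tag{11}$$

**Step 3: Rate $1$.** Busy signals occur at long-run rate $\rho B(k,\rho)$, so Markov's inequality gives $\mathbb P_1(\tau>t_1)\le1/k$.

Regard a busy signal as a step from $k$ to $k+1$. Above level $k/2$, the odds of an upward step are at most $r:=2\rho/k\to0$. By gambler's ruin, the cycle ends before reaching $\lfloor k/2\rfloor$ with probability at most $r$. Each later excursion above that level ends the cycle with probability at most $r^{k/2}$. Hence

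$$\mathbb P_1(\tau<2k)\le r+2k\rho\,r^{k/2}\to0.$$

Also, some old job lasts until time $2k$ with probability at most $ke^{-2k}$.

Outside these events, suppose that $H<(1-3\delta)k$. Replacing a survivor by a younger job lowers the truncated sum by at most $y$, and lowers it only if the younger job has age below $y$. So, for large $k$, one of the following holds:

- $\sum_{j\in\mathcal S}\min(a_j,y)<(1-2\delta)k$;
- more than $\delta k/y$ arrivals outside $\mathcal S$ occurred in the last $y$ time units.

The mean of $\min(\mathrm{Exp}(1),y)$ is $1-\delta$. By (10), Hoeffding's inequality and the Poisson Chernoff bound, the two cases have total probability at most

$$ke^\rho\Big(e^{-2\delta^2k/y^2}+e^{(e-1)\rho y-\delta k/y}\Big)\to0 .$$

Thus $\mathbb P_1(\mathcal E)\to1$. Fact A.1 and (11) give $K_g(\mu,\mu^*)\ge(1-o(1))(x-1)(1-3\delta)k$. Let $\delta\downarrow0$. □
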